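\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\coh}{coh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bj}{\mathbf{j}}

\begin{document}

\title{\textbf{Hadamard quantum broadcast channels\\ with conferencing receivers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what a rate-limited classical link between the receivers of a
finite-dimensional Hadamard broadcast channel is worth. The answer depends on
its direction. For a link from the weaker receiver to the stronger one, we find
single-letter capacity regions, at every link rate, for two tasks. In both, the
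weaker receiver gets a classical message, while the stronger one gets either
quantum information or an entanglement-assisted classical message. For a link in
the opposite direction, we give a regularized formula for the quantum capacity
to the weaker receiver and prove that the regularization cannot be dropped. In
fact, the regularized minimum output entropy of an arbitrary channel can be read
off, to any prescribed accuracy, from this capacity for a suitable Hadamard
broadcast channel. The same construction yields a measurement channel whose
classical capacity with limited entanglement assistance exceeds Shor's
one-letter formula.
\end{abstract}

\section{Introduction}

The receivers of a broadcast channel can sometimes do better by talking to each
other. Dabora and Servetto determined the capacity region of a physically
degraded classical broadcast channel with rate-limited conferencing
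\cite{DS06}. A link from the weaker receiver to the stronger one is useless
there, because the stronger receiver can generate the conference message
himself. At the other extreme, Kim showed that a relay whose observation is a
function of the input and of the receiver's output attains the cut-set bound
\cite{K08}.

Quantum broadcast channels were introduced by Yard, Hayden, and Devetak
\cite{YHD}. Wang, Das, and Wilde proposed Hadamard broadcast channels as a
quantum version of degraded channels and found three of their capacity regions
\cite{WDW}. Such a channel has features of both classical examples. The stronger
receiver, Bob, can simulate the output of the weaker one, Charlie. Yet the
channel is an isometry, so Charlie holds everything that Bob needs to recover
Alice's input. This suggests a question: \emph{what is a bit sent from one
receiver to the other worth, and does the Hadamard structure still lead to
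single-letter formulas?}

Two lines of work come closest. Pereg, Deppe, and Boche studied conferencing
from Bob to Charlie \cite{PDB}. They obtained a single-letter classical region
for degraded channels in which Bob's output is classical, and inner and outer
bounds for quantum messages. Smolin, Verstraete, and Winter found the quantum
capacity of a channel whose environment sends an \emph{unlimited} classical
message to the receiver \cite{SVW}, in a model due to Gregoratti and Werner
\cite{GW}.

We first consider a link of rate $r$ from Charlie to Bob. We determine the
classical--quantum and the partially entanglement-assisted capacity regions of
every Hadamard broadcast channel (Theorem~\ref{thm:regions}). In both regions of
\cite{WDW}, the bound on Bob's rate grows by exactly $\min\{r,I(R;C|W)\}$ and
the bound on Charlie's rate is unchanged. Along the way, we obtain the
single-user capacities of an arbitrary isometric channel with a rate-limited
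helper (Theorem~\ref{thm:general}). We do not settle the third task of
\cite{WDW}, unassisted classical communication to both receivers.

We then reverse the link. The quantum capacity to Charlie turns out to encode
the minimum output entropy of an arbitrary channel, with an arbitrarily small
error that is uniform in the block length (Theorem~\ref{thm:universal}).
Hastings' counterexample \cite{H09} then shows that its one-letter formula
fails. The same holds for Charlie's classical capacity with limited entanglement
assistance and no link, although his channel is just a measurement. For a
measurement, that capacity is additive both with no entanglement \cite{S02} and
with unlimited entanglement \cite{BSST}. Zhu, Zhuang, and Shor showed that
additivity at these two endpoints does not imply additivity in between
\cite{ZZS}, using a channel that contains a component with nonadditive Holevo
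information. To our knowledge, ours is the first entanglement-breaking example.

Section~\ref{sec:prelim} fixes notation and proves a lemma about measurements
with few outcomes. Sections~\ref{sec:up} and~\ref{sec:down} treat the two
directions of the link, and Section~\ref{sec:end} lists open questions. All
systems are finite-dimensional and $\log$ is binary. Standard entropy
inequalities and point-to-point coding theorems can be found in \cite{Wbook}.

\section{Hadamard broadcast channels and a helping receiver}
\label{sec:prelim}

An isometric broadcast channel is given by an isometry $V_{A\to BC}$. It is
Hadamard \cite{WDW} if
\begin{equation}
V=\sum_x |x\rangle_B|\psi^x\rangle_C\langle\phi^x|_A,
\label{eq:had}
\end{equation}
where the $|x\rangle$ are orthonormal, the $|\psi^x\rangle$ are unit vectors,
and $\{|\phi^x\rangle\langle\phi^x|\}_x$ is a POVM. Let $X$ denote the outcome
of this POVM. Jointly with any reference system, $X$ can be obtained by
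measuring either $A$ or $B$, and $C$ can be prepared from $X$.

An ensemble $\mathcal{E}=\{p(w),\varphi^w_{RA}\}$ is a finite family of pure
states with a probability distribution. Information quantities refer to
\begin{equation}
\theta_{WRBC}=\sum_w p(w)|w\rangle\langle w|_W\otimes V\varphi^w_{RA}V^\dagger,
\end{equation}
except that entropies of $A$ refer to the input. By purity,
\begin{equation}
H(R|W)=H(A|W),\qquad H(RB|W)=H(C|W),\qquad H(RC|W)=H(B|W).
\label{eq:pure}
\end{equation}
For $r\geq0$, define
\begin{equation}
\Gamma_r(\mathcal{E})\equiv\min\{H(A|W),\ H(B|W),\ H(B|W)-H(C|W)+r\}.
\label{eq:gamma}
\end{equation}
For a Hadamard channel, the state of $RC$ given $W$ is separable, so that
$H(B|W)\geq H(A|W)$. The middle term can then be dropped, and \eqref{eq:pure}
gives
\begin{align}
\Gamma_r(\mathcal{E})&=I(R\rangle BW)+\min\{r,I(R;C|W)\},\label{eq:gamma-q}\\
H(A|W)+\Gamma_r(\mathcal{E})&=I(R;B|W)+\min\{r,I(R;C|W)\}.\label{eq:gamma-ea}
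\end{align}

The next lemma identifies $\Gamma_r$ as the coherent information that Charlie
can give Bob with $r$ bits. Its second part uses the random measurement of state
merging \cite{HOW}.

\begin{lemma}
\label{lem:measure}
Fix an isometric broadcast channel, an ensemble $\mathcal{E}$, and $r\geq0$.
\begin{enumerate}
\item[(a)] If $F$ is the outcome of a measurement of $C$ with at most $2^r$
outcomes, then $I(R\rangle BFW)\leq\Gamma_r(\mathcal{E})$.
\item[(b)] For each $k$, let $w^k$ be a sequence of length $k$, with empirical
distributions tending to $p$. There are measurements of $C^k$ with at most
$2^{kr}$ outcomes such that, on input
$\varphi^{w_1}\otimes\cdots\otimes\varphi^{w_k}$,
\begin{equation}
I(R^k\rangle B^kF)\geq k\Gamma_r(\mathcal{E})-o(k).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we have $-H(R|BFW)\leq H(R|W)$ and
$H(B|FW)-H(RB|FW)\leq H(B|W)$. Since $F$ is classical, we also have
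$I(R\rangle BFW)-I(R\rangle BW)=I(R;F|BW)\leq r$.

For (b), consider the pure output state on $R^kB^kC^k$. Project each of the
three systems onto the eigenvectors of its marginal whose eigenvalue $\lambda$
has $-\log\lambda$ within $k^{2/3}$ of the entropy, and normalize. By
Chebyshev's inequality, the resulting pure state $\tau$ is at trace distance
$o(1)$ from the output. Moreover,
\begin{equation}
\operatorname{rank}\tau_C\leq2^{kH(C|W)+o(k)},\quad
\Tr\tau_B^2\leq2^{-kH(B|W)+o(k)},\quad
\Tr\tau_R^2\leq2^{-kH(A|W)+o(k)}.
\label{eq:typ}
\end{equation}
Put $N=\lfloor2^{kr}\rfloor$, $L=1+\lceil(\operatorname{rank}\tau_C)/N\rceil$,
and $d=NL$. Embed the support of $\tau_C$ in $\mathbb{C}^d$, and measure it with
a Haar-random family of $N$ orthogonal projectors $P_f$ of rank $L$. Assigning
the complement of the support to the first outcome makes this a POVM on $C^k$.
By unitary invariance, $\E\,P_f\otimes P_f=\alpha I+\beta\,\mathrm{SWAP}$, where
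\begin{equation}
\alpha=\frac{L^2d-L}{d(d^2-1)}\leq\frac1{N^2},\qquad
\beta=\frac{Ld-L^2}{d(d^2-1)}\leq\frac1{N^2L}.
\end{equation}
Since $\Tr\tau_{BC}^2=\Tr\tau_R^2$, some choice of projectors satisfies
\begin{equation}
\Tr\tau_{BF}^2=\sum_f\Tr\big[(\Tr_C P_f\tau_{BC})^2\big]
\leq\frac1N\Big(\Tr\tau_B^2+\frac1L\Tr\tau_R^2\Big).
\label{eq:purity}
\end{equation}
For this choice,
\begin{align}
I(R^k\rangle B^kF)_\tau&=H(B^kF)_\tau-H(F)_\tau-H(R^kB^k|F)_\tau\\
&\geq-\log\Tr\tau_{BF}^2-\log N-\log L\\
&\geq-\log\big(L\Tr\tau_B^2+\Tr\tau_R^2\big)\\
&\geq k\Gamma_r(\mathcal{E})-o(k).
\end{align}
The first inequality holds because the entropy dominates the collision entropy
and because, given $F$, the state of $R^kB^k$ has rank at most $L$. The second
is \eqref{eq:purity}. The third uses \eqref{eq:typ} and
$\log L\leq k\max\{0,H(C|W)-r\}+o(k)$. Replacing $\tau$ by the true output costs
$o(k)$, by continuity of the conditional entropy \cite{W16}.
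\end{proof}

\section{Capacity regions with a link from Charlie to Bob}
\label{sec:up}

\subsection{Definition of the capacity regions}

We add a link of rate $r$ to the codes of \cite{WDW}. After $n$ channel uses,
Charlie performs one measurement of $C^n$. It yields his estimate of a uniformly
distributed message in $\{1,\dots,M_C\}$, together with a conference message $F$
taking at most $2^{nr}$ values, which he sends to Bob.

In an $(n,M_B,M_C,\varepsilon)$ \emph{classical--quantum code}, Alice encodes
Charlie's message $M=m$ as a state $\rho^m_{RA^n}$ with $\dim R=M_B$, and Bob
applies a channel $B^nF\to\widehat R$. Writing $M'$ for Charlie's estimate, we
require the final state to be within normalized trace distance $\varepsilon$ of
$\overline\Phi_{MM'}\otimes\Phi_{R\widehat R}$. Here $\overline\Phi$ is
maximally correlated and $\Phi$ is maximally entangled.

In an $(n,M_B,M_C,\varepsilon)$ \emph{partially entanglement-assisted code},
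Alice and Bob share a state $\Psi_{R_0'R_0}$. Alice has independent uniform
messages $M_1$ for Bob and $M_2$ for Charlie, of sizes $M_B$ and $M_C$. She
applies a channel $R_0'\to A^n$ depending on both, and Bob measures $R_0B^nF$.
Both estimates must be correct with probability at least $1-\varepsilon$.

A rate pair is achievable if it is the limit of
$(\frac1n\log M_B,\frac1n\log M_C)$ along a sequence of codes with
$n\to\infty$ and $\varepsilon\to0$. Each capacity region is the closure of the
set of achievable pairs. We write $\mathsf{Q}_B(r)$ and $\mathsf{C}_B(r)$ for
the supremum of Bob's rates in the two tasks when $M_C=1$.

\subsection{Achievable rates and outer bounds for general channels}

We use the following coding theorems for channels without a link.

\begin{theorem}[\cite{YHD}; {\cite[Theorems 3 and 5]{WDW}}]
\label{thm:known}
Consider any quantum broadcast channel, isometric or not, any ensemble, and any
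$R_C\leq\min\{I(W;B),I(W;C)\}$. Then $(Q_B,R_C)$ is achievable by
classical--quantum codes if $Q_B\leq I(R\rangle BW)$, and $(R_B,R_C)$ is
achievable by partially entanglement-assisted codes if $R_B\leq I(R;B|W)$.
\end{theorem}

All our converses begin with the following bounds.

\begin{lemma}
\label{lem:outer}
For every $(n,M_B,M_C,\varepsilon)$ code with link rate $r$ over an isometric
broadcast channel, there is an ensemble $\mathcal{E}_n$ of inputs to
$V^{\otimes n}$, with label $U$, such that
$(1-\varepsilon)\log M_C-1\leq I(U;C^n)$ and
\begin{align}
(1-2\varepsilon)\log M_B-2&\leq\Gamma_{nr}(\mathcal{E}_n)
&&\text{for a classical--quantum code},\\
(1-\varepsilon)\log M_B-1&\leq H(A^n|U)+\Gamma_{nr}(\mathcal{E}_n)
&&\text{for an assisted code}.
\end{align}
In the second case, $U$ is Charlie's message.
\end{lemma}

\begin{proof}
For a classical--quantum code, decompose each $\rho^m_{RA^n}$ into pure states
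indexed by $T$, and let $U=(M,T)$. Continuity \cite{W16}, data processing, and
Lemma~\ref{lem:measure}(a) give, in turn,
\begin{equation}
(1-2\varepsilon)\log M_B-2\leq I(R\rangle\widehat R)
\leq I(R\rangle B^nFU)\leq\Gamma_{nr}(\mathcal{E}_n).
\end{equation}
For an assisted code, let $U=M_2$. Purify the state of $M_1R_0A^n$ given $U$,
and let $R$ consist of $M_1R_0$ and the purifying system. Then
\begin{align}
(1-\varepsilon)\log M_B-1&\leq I(M_1;R_0B^nF|U)\\
&\leq I(M_1R_0;B^nF|U)\\
&\leq I(R;B^nF|U)=H(A^n|U)+I(R\rangle B^nFU).
\end{align}
The first line uses Fano's inequality and the independence of the messages. The
second uses the chain rule and $I(M_1;R_0|U)=0$, and the third is data
processing. Lemma~\ref{lem:measure}(a) bounds the last term. In both cases $U$
contains Charlie's message, so the bound on $M_C$ follows from Fano's inequality.
\end{proof}

\begin{theorem}
\label{thm:general}
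For every isometric broadcast channel and every $r\geq0$,
\begin{align}
\mathsf{Q}_B(r)&=\sup_n\frac1n\max_{\mathcal{E}_n}\Gamma_{nr}(\mathcal{E}_n),
\label{eq:genQ}\\
\mathsf{C}_B(r)&=\max_{\varphi_{RA}}\min\{2H(A),\ H(A)+H(B),\ I(R;B)+r\},
\label{eq:genC}
\end{align}
where $\mathcal{E}_n$ ranges over ensembles for $V^{\otimes n}$ and
$\varphi_{RA}$ over pure states.
\end{theorem}

\begin{proof}
As in \cite{SVW}, we regard a fixed measurement of $C^k$ as defining a
point-to-point channel $A^k\to B^kF$, and we code over many uses of that
channel. For the measurement of Lemma~\ref{lem:measure}(b), its coherent
information is at least $k\Gamma_r(\mathcal{E})-o(k)$, and its mutual
information is at least $k[H(A|W)+\Gamma_r(\mathcal{E})]-o(k)$. The
entanglement-assisted coding theorem, with trivial $W$, gives achievability in
\eqref{eq:genC}. The quantum coding theorem, applied with $V^{\otimes n}$ and
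$nr$ in place of $V$ and $r$, gives achievability in \eqref{eq:genQ}.

The converse for \eqref{eq:genQ} is Lemma~\ref{lem:outer}. For \eqref{eq:genC},
apply that lemma with $M_C=1$, so that $U$ is trivial. As functions of the
input state, $H(A)$, $H(B)$, and $I(R;B)$ are concave and subadditive over
channel uses \cite{BSST}. Each of their $n$-letter values is therefore at most
$n$ times the value at the average one-letter marginal.
\end{proof}

\subsection{Capacity regions of a Hadamard broadcast channel}

\begin{theorem}
\label{thm:regions}
Consider a Hadamard broadcast channel with a link of rate $r\geq0$ from Charlie
to Bob. Its classical--quantum capacity region consists of the nonnegative pairs
$(Q_B,R_C)$ for which some ensemble satisfies
\begin{equation}
Q_B\leq I(R\rangle BW)+\min\{r,I(R;C|W)\},\qquad R_C\leq I(W;C).
\end{equation}
Its partially entanglement-assisted capacity region consists of the nonnegative
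pairs $(R_B,R_C)$ for which some ensemble satisfies
\begin{equation}
R_B\leq I(R;B|W)+\min\{r,I(R;C|W)\},\qquad R_C\leq I(W;C).
\end{equation}
Ensembles of at most $(\dim A)^2+3$ states with $\dim R=\dim A$ suffice.
\end{theorem}

\begin{proof}
All the quantities are determined by the average state of $A$ and by $H(A|W)$,
$H(B|W)$, and $H(C|W)$. These are averages of $(\dim A)^2+2$ continuous real
functions of $\varphi^w_A$. Carath\'eodory's theorem gives the cardinality bound
and shows that the stated regions are compact.

\emph{Achievability.} Charlie must help Bob without destroying his own message,
so he decodes first. Fix an ensemble $\mathcal{E}$. The constant-composition
form of the classical coding theorem \cite{Wbook} provides
$2^{kI(W;C)-o(k)}$ codewords $w^k(u)$, with a common empirical distribution
tending to $p$, and a POVM $\{\Lambda_u\}$ on $C^k$ with average error $o(1)$.
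Let $\{P^u_f\}_f$ be the POVM of Lemma~\ref{lem:measure}(b) for $w^k(u)$. The
codewords are permutations of each other, so the error term in that lemma can be
taken independent of $u$. Charlie measures
\begin{equation}
\big\{\sqrt{\Lambda_u}\,P^u_f\sqrt{\Lambda_u}\big\}_{u,f},
\end{equation}
keeps the first outcome $\widehat U$, and sends the second outcome $F$. This
defines a new broadcast channel with input $A^k$ and outputs $B^kF$ and
$\widehat U$.

Feed this channel the state $\varphi^{w_1(U)}\otimes\cdots\otimes\varphi^{w_k(U)}$
with $U$ uniform. By the gentle measurement lemma, the state of $UR^kB^kF$ is at
distance $o(1)$ from the state obtained by applying $\{P^U_f\}_f$ directly.
Continuity of the conditional entropy then yields
\begin{align}
I(R^k\rangle B^kFU)&\geq k\Gamma_r(\mathcal{E})-o(k),\\
I(R^k;B^kF|U)&\geq k[H(A|W)+\Gamma_r(\mathcal{E})]-o(k).
\end{align}
Furthermore,
\begin{equation}
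I(U;B^kF)\geq I(U;B^k)\geq I(U;C^k)\geq I(U;\widehat U)\geq kI(W;C)-o(k),
\end{equation}
where the second step uses degradability and the last uses Fano's inequality.
Now apply Theorem~\ref{thm:known} to the new channel. A code for $\ell$ uses of
it is a code for $k\ell$ uses of $V$ with at most $2^{k\ell r}$ conference
messages. Letting $k\to\infty$ and using
\eqref{eq:gamma-q}--\eqref{eq:gamma-ea} proves achievability. (If the bound on
Bob's rate is zero, the classical code alone suffices.)

\emph{Converse.} Take $\mathcal{E}_n$ and $U$ from Lemma~\ref{lem:outer}. We use
the auxiliary variable of \cite{BHTW,WDW}. Let $X_i$ be the outcome of the POVM
in \eqref{eq:had} on $A_i$, and let $W=(i,U,X^{i-1})$ with $i$ uniform on
$\{1,\dots,n\}$. Let $\mathcal{E}$ consist of purifications of the conditional
states of $A_i$ given $W$. Then
\begin{align}
H(A^n|U)&=\sum_iH(A_i|A^{i-1}U)\leq\sum_iH(A_i|X^{i-1}U)=nH(A|W),\\
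H(B^n|U)&=\sum_iH(B_i|B^{i-1}U)\leq\sum_iH(B_i|X^{i-1}U)=nH(B|W),\\
H(C^n|U)&=\sum_iH(C_i|C^{i-1}U)\geq\sum_iH(C_i|X^{i-1}U)=nH(C|W).
\end{align}
The three inequalities hold because $X^{i-1}$ can be measured from $A^{i-1}$,
because it can be measured from $B^{i-1}$, and because $C^{i-1}$ can be prepared
from it. Subadditivity and concavity also give $H(C^n)\leq nH(C)$. Hence
\begin{equation}
\Gamma_{nr}(\mathcal{E}_n)\leq n\Gamma_r(\mathcal{E}),\qquad
I(U;C^n)\leq nI(W;C).
\end{equation}
Insert these bounds into Lemma~\ref{lem:outer}, divide by $n$, and pass to the
limit using compactness.
\end{proof}

For example, the qubit dephasing channel with phase-flip probability $p$ has
maximal coherent information $1-h_2(p)$, attained on a maximally entangled
input. Its isometric extension thus has
$\mathsf{Q}_B(r)=\min\{1,1-h_2(p)+r\}$: every bit from Charlie buys one qubit
until the channel is perfect.

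\begin{remark}
Entanglement shared in advance by Bob and Charlie, independent of Alice's
systems, does not enlarge these regions. Indeed, $I(U;C^n)$ is unaffected by
Charlie's share. The first and third bounds in Lemma~\ref{lem:measure}(a) remain
valid when Bob's share is added to $B$, and the converse above needs only those
two.
\end{remark}

\section{Quantum capacity with a link from Bob to Charlie}
\label{sec:down}

\subsection{Definition of the capacities of the weaker receiver}

Now let Bob measure and send $r$ bits per channel use to Charlie, who is to
receive quantum information. Theorem~\ref{thm:general} applies with the receivers
exchanged. The capacity is therefore
$\mathsf{Q}_C(r)=\sup_n\mathsf{Q}^{(n)}_C(r)$, where
\begin{equation}
\mathsf{Q}^{(n)}_C(r)\equiv\frac1n\max_{\mathcal{E}_n}
\min\{H(A^n|W),\ H(C^n|W),\ H(C^n|W)-H(B^n|W)+nr\}.
\label{eq:QC}
\end{equation}

We also consider the classical capacity to Charlie when there is no link but he
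shares $e$ ebits per channel use with Alice. By Shor's theorem \cite{S04}, it
equals $\mathsf{L}_C(e)=\sup_n\mathsf{L}^{(n)}_C(e)$, where
\begin{equation}
\mathsf{L}^{(n)}_C(e)\equiv\frac1n\max_{\mathcal{E}_n:\,H(A^n|W)\leq ne}
\big[H(C^n)+H(A^n|W)-H(B^n|W)\big].
\label{eq:LC}
\end{equation}

Both formulas reward a large input entropy together with a small entropy at
Bob's output. We exploit this by giving the channel many extra input registers.
Alice must leave them almost maximally mixed, and the channel then uses them to
hide the environment of a channel of our choice from Bob.

\subsection{A Hadamard broadcast channel built from an arbitrary channel}

Let $\mathcal{T}_{A_0\to B_0}$ be any channel, and put
\begin{equation}
\mu_n\equiv\frac1n\min_\rho H(\mathcal{T}^{\otimes n}(\rho)),\qquad
\mu_\infty\equiv\inf_n\mu_n.
\end{equation}
Choose an isometric extension $A_0\to B_0E$ in which $\dim E=q\geq3$ is prime.
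By enlarging $E$, we may take $q$ as large as we like. Fix $q+1$ mutually
unbiased bases of $\mathbb{C}^q$, indexed by $\mathbb{Z}_{q+1}$ \cite{WF}, and
an integer $m\geq2$. The input is $A=A_0S_1\cdots S_m$, with $\dim S_i=q$.
Consider the following instrument.
\begin{enumerate}
\item Apply the isometric extension to $A_0$.
\item Choose $j\in\mathbb{Z}_m$ and $t\in\mathbb{Z}_{q+1}^m$ independently and
uniformly.
\item For each $i\neq j$, measure $S_i$ in the basis $t_i$, with outcome $z_i$.
\item Measure $ES_j$ in a basis of $q^2$ maximally entangled states, with
outcome $g$.
\end{enumerate}
The last step is the measurement of teleportation \cite{tele}. The outcome
$y=(j,t,z,g)$ ranges over a set $\mathcal{Y}$ of size $m(q+1)^mq^{m+1}$. Every
measurement has rank one, so each $y$ has a single Kraus operator
$K_y\colon A\to B_0$. Define
\begin{equation}
V\equiv\sum_yK_y\otimes|y\rangle_Y\otimes|y\rangle_C,\qquad B\equiv B_0Y.
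\label{eq:gadget}
\end{equation}
This has the form \eqref{eq:had}, with $x=(b,y)$,
$\langle\phi^x|=\langle b|K_y$, and $|\psi^x\rangle=|y\rangle$, where $b$ labels
a basis of $B_0$. Charlie's channel is the measurement $\{K_y^\dagger K_y\}_y$.
Set
\begin{equation}
s\equiv m\log q,\qquad\kappa\equiv\frac2m+\frac1{\ln q-1},
\end{equation}
so that $\log\dim A=s+\log\dim A_0$.

We measure the distance from uniformity by the entropy deficit
\begin{equation}
\df(S|K)\equiv\log\dim S-H(S|K)=D(\rho_{SK}\Vert\pi_S\otimes\rho_K),
\end{equation}
where $\pi_S$ is maximally mixed. Measuring in a random mutually unbiased basis
extracts randomness \cite{BFW}, and we need the following form of this fact.

\begin{lemma}
\label{lem:mub}
Let $Z$ be the outcome of measuring a state of $S\cong\mathbb{C}^q$ in the basis
$t$. For uniform $t\in\mathbb{Z}_{q+1}$, we have
$\E_t\df(Z)\leq\df(S)/(\ln q-1)$.
\end{lemma}

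\begin{proof}
We work in nats, which does not affect the claim. Let $\rho$ be the state and
$p_t$ the outcome distribution. The traceless operators that are diagonal in
different bases are orthogonal, so
$\sum_{t,z}(p_t(z)-1/q)^2\leq\Tr(\rho-\pi)^2$. Relative entropy is at most the
$\chi^2$ divergence, and therefore
\begin{equation}
\E_t\df(Z)\leq\frac q{q+1}\sum_{t,z}(p_t(z)-1/q)^2\leq\Tr(\rho-\pi)^2.
\end{equation}
Next, let $f(u)=u\ln u-u+1$. The ratio
$f(u)/(u-1)^2=\int_0^1\frac{1-v}{1+v(u-1)}\,dv$ decreases in $u$, and at $u=q$
it is at least $(\ln q-1)/q$. The eigenvalues $u_i$ of $q\rho$ lie in $[0,q]$,
so
\begin{equation}
\df(S)=\frac1q\sum_if(u_i)\geq\frac{\ln q-1}{q^2}\sum_i(u_i-1)^2
=(\ln q-1)\Tr(\rho-\pi)^2.
\end{equation}
Comparing the two bounds proves the claim.
\end{proof}

The main estimate allows arbitrary entanglement among all the input registers.

\begin{lemma}
\label{lem:key}
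For the channel \eqref{eq:gadget}, every $n$, and every state of $A^n$,
\begin{equation}
H(B^n)\geq n\log|\mathcal{Y}|+n\mu_n-\kappa\,[\,n\log\dim A-H(A^n)\,].
\label{eq:key}
\end{equation}
Moreover, some input state has
\begin{equation}
H(A^n)=ns,\qquad H(C^n)=n\log|\mathcal{Y}|,\qquad
H(B^n)=n\log|\mathcal{Y}|+n\mu_n.
\label{eq:good}
\end{equation}
\end{lemma}

\begin{proof}
Write $K=A_0^n$, let $S$ denote all $nm$ extra registers, and put
\begin{equation}
\Delta\equiv\df(S|K)=ns+H(K)-H(A^n)\leq n\log\dim A-H(A^n).
\label{eq:Delta}
\end{equation}
Let $\bj\in\mathbb{Z}_m^n$ and $\mathbf{t}\in\mathbb{Z}_{q+1}^{nm}$ collect the
random choices of the $n$ channel uses. Entropies below are evaluated at fixed
$(\bj,\mathbf{t})$, and $\E$ is the average over them. Let $S_\bj$ be the $n$
selected registers, $Z_{-\bj}$ the outcomes on all the other registers, and $G$
the $n$ outcomes of step~4. For the analysis, let $Z_\bj$ be the outcomes that
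would result from measuring $S_\bj$ in the bases assigned by $\mathbf{t}$, and
let $Z=Z_\bj Z_{-\bj}$. The register $Y^n$ is classical once $C^n$ is traced
out, so the chain rule gives
\begin{equation}
H(B^n)=n\log|\mathcal{Y}|
+\E\big[H(B_0^n|Z_{-\bj})-\df(Z_{-\bj})-\df(G|B_0^nZ_{-\bj})\big].
\label{eq:split}
\end{equation}
We bound the three terms separately.

\emph{First term.} Given $Z_{-\bj}$, the state of $B_0^n$ is an output of
$\mathcal{T}^{\otimes n}$. Hence $H(B_0^n|Z_{-\bj})\geq n\mu_n$.

\emph{Second term.} Number the registers by $l=1,\dots,nm$. Following the usual
argument for entanglement-breaking channels \cite{DP19}, we find that
\begin{align}
\E\df(Z_{-\bj})\leq\E\df(Z)&=\sum_l\E\df(Z_l|Z_{<l})\\
&\leq\frac1{\ln q-1}\sum_l\E\df(S_l|Z_{<l})\\
&\leq\frac1{\ln q-1}\sum_l\df(S_l|S_{<l})
=\frac{\df(S)}{\ln q-1}\leq\frac{\Delta}{\ln q-1}.
\label{eq:second}
\end{align}
The middle line applies Lemma~\ref{lem:mub} for each value of $Z_{<l}$. This is
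allowed because the state of $S_lZ_{<l}$ does not depend on $t_l$. The other
inequalities are instances of data processing.

\emph{Third term.} Steps 1 and 4 form a channel $KS_\bj\to B_0^nG$. It maps
$\rho_{KZ_{-\bj}}\otimes\pi_{S_\bj}$ to $\rho_{B_0^nZ_{-\bj}}\otimes\pi_G$,
since a maximally entangled state has maximally mixed marginals. Monotonicity of
relative entropy gives
\begin{equation}
\df(G|B_0^nZ_{-\bj})\leq\df(S_\bj|KZ_{-\bj}).
\label{eq:bell}
\end{equation}
For any side information $L$, define
\begin{equation}
\coh(S_\bj|L)\equiv H(Z_\bj|L)-H(S_\bj|L).
\end{equation}
This is the relative entropy between $\rho_{S_\bj L}$ and its dephasing in the
measured basis. In particular, it cannot increase under a channel acting on $L$.

The uncertainty relation with quantum memory \cite{BCCRR} states that the
outcomes $Z_\bj$ and $Z_\bj'$ of two mutually unbiased measurements satisfy
\begin{equation}
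H(Z_\bj|L)+H(Z'_\bj|L)\geq\log\dim S_\bj+H(S_\bj|L).
\end{equation}
Equivalently, the two values of $\coh(S_\bj|L)$ sum to at least $\df(S_\bj|L)$.
Adding $1$ to the basis label of every selected register gives a product basis
that is unbiased to the original one. This change preserves both the
distribution of $\mathbf{t}$ and the state of $S_\bj KZ_{-\bj}$. Consequently,
\begin{equation}
\E\df(S_\bj|KZ_{-\bj})\leq2\,\E\coh(S_\bj|KZ_{-\bj}).
\label{eq:unc}
\end{equation}

Now fix $(\bj,\mathbf{t})$. The $m$ blocks $S^{(a)}\equiv S_{\bj+(a,\dots,a)}$,
for $a=1,\dots,m$, partition $S$. Let $Z^{(a)}$ be their outcomes. Then
\begin{align}
\Delta&\geq H(Z|K)-H(S|K)\\
&=\sum_{a=1}^m\coh\big(S^{(a)}\big|KZ^{(<a)}S^{(>a)}\big)\\
&\geq\sum_{a=1}^m\coh\big(S^{(a)}\big|KZ^{(<a)}Z^{(>a)}\big).
\end{align}
The first line uses $H(Z|K)\leq\log\dim S$. The second is the telescoping sum
obtained by measuring the blocks one at a time. The third results from measuring
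$S^{(>a)}$. Each $\bj+(a,\dots,a)$ is uniformly distributed, so averaging gives
$m\,\E\coh(S_\bj|KZ_{-\bj})\leq\Delta$. Together with \eqref{eq:bell} and
\eqref{eq:unc}, this shows that
\begin{equation}
\E\df(G|B_0^nZ_{-\bj})\leq2\Delta/m.
\end{equation}
Substituting the three bounds into \eqref{eq:split} and using \eqref{eq:Delta}
proves \eqref{eq:key}.

For \eqref{eq:good}, take the input $\xi_K\otimes\pi_S$, where $\xi$ is a pure
state minimizing the output entropy of $\mathcal{T}^{\otimes n}$. The outcomes
are then uniform and independent of $B_0^n$.
\end{proof}

\subsection{Capacities of the weaker receiver of a Hadamard broadcast channel}

\begin{theorem}
\label{thm:universal}
For every channel $\mathcal{T}$ and every $\delta>0$, there are a number $s>0$
and a Hadamard broadcast channel, whose channel to Charlie is a measurement,
such that for all $n$,
\begin{equation}
\mathsf{Q}^{(n)}_C(s),\ \mathsf{L}^{(n)}_C(s)\in[\,s-\mu_n,\ s-\mu_n+\delta\,].
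\end{equation}
In particular, the capacities $\mathsf{Q}_C(s)$ and $\mathsf{L}_C(s)$ both lie
in $[\,s-\mu_\infty,\ s-\mu_\infty+\delta\,]$.
\end{theorem}

\begin{proof}
Use the channel \eqref{eq:gadget}, with $m$ and $q$ so large that $\kappa\leq1$
and $\kappa\log(\dim A_0\dim B_0)\leq\delta$. Both lower bounds follow by
inserting a purification of the state in \eqref{eq:good} into \eqref{eq:QC} and
\eqref{eq:LC}, with trivial $W$, and noting that $\log|\mathcal{Y}|\geq s$.

For the upper bounds, take any ensemble and write $a=\frac1nH(A^n|W)$. Averaging
\eqref{eq:key} over $W$ and using $H(C^n)\leq n\log|\mathcal{Y}|$, we obtain
\begin{equation}
\frac1n\big[H(C^n)-H(B^n|W)\big]\leq-\mu_n+\kappa(\log\dim A-a).
\label{eq:avg}
\end{equation}
The normalized objective in \eqref{eq:LC} is thus at most
$a-\mu_n+\kappa(\log\dim A-a)$. This is nondecreasing in $a$, and the constraint
is $a\leq s$. Hence
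\begin{equation}
\mathsf{L}^{(n)}_C(s)\leq s-\mu_n+\kappa\log\dim A_0\leq s-\mu_n+\delta.
\end{equation}
For an optimal ensemble in \eqref{eq:QC}, the first term of the minimum gives
$a\geq\mathsf{Q}^{(n)}_C(s)\geq s-\mu_n$. The third term, combined with
$H(C^n|W)\leq H(C^n)$ and \eqref{eq:avg}, then gives
\begin{equation}
\mathsf{Q}^{(n)}_C(s)\leq s-\mu_n+\kappa(\log\dim A_0+\mu_n)\leq s-\mu_n+\delta,
\end{equation}
because $\mu_n\leq\log\dim B_0$. The last assertion follows by taking the
supremum over $n$.
\end{proof}

\begin{corollary}
There are a Hadamard broadcast channel, whose channel to Charlie is a
measurement, and a rate $s$ such that
\begin{equation}
\mathsf{Q}_C(s)\geq\mathsf{Q}^{(2)}_C(s)>\mathsf{Q}^{(1)}_C(s),\qquad
\mathsf{L}_C(s)\geq\mathsf{L}^{(2)}_C(s)>\mathsf{L}^{(1)}_C(s).
\end{equation}
\end{corollary}

\begin{proof}
Hastings \cite{H09} proved that there is a channel $\mathcal{F}$ for which the
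minimum output entropy of $\mathcal{F}\otimes\overline{\mathcal{F}}$ is less
than twice that of $\mathcal{F}$, where $\overline{\mathcal{F}}$ is the complex
conjugate channel. As in \cite{FW}, let
$\mathcal{T}=\mathcal{F}\oplus\overline{\mathcal{F}}$. This channel has the same
minimum output entropy as $\mathcal{F}$, and $\mathcal{T}^{\otimes2}$ contains
$\mathcal{F}\otimes\overline{\mathcal{F}}$ as a summand. Thus $\mu_2<\mu_1$.
Apply Theorem~\ref{thm:universal} with $\delta<\mu_1-\mu_2$.
\end{proof}

\begin{remark}
The minimum output entropy of a Hadamard channel is additive \cite{KMNR}. By
Lemma~\ref{lem:key}, however, the minimum of $\frac1nH(B^n)$ subject to
$H(A^n)\geq ns$ is within $\kappa\log\dim A_0$ of $\log|\mathcal{Y}|+\mu_n$.
Additivity for Hadamard channels can therefore fail once the input entropy is
constrained. Since \eqref{eq:key} is affine in the entropies, time sharing does
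not restore it.
\end{remark}

\section{Conclusion}
\label{sec:end}

The two directions of conferencing over a Hadamard broadcast channel behave very
differently. When the weaker receiver helps the stronger one, the
classical--quantum and partially entanglement-assisted regions remain
single-letter. When the stronger receiver helps the weaker one, the
entanglement-assisted capacity is still single-letter, by
Theorem~\ref{thm:general}, but the quantum capacity inherits the additivity
violations of minimum output entropy for general channels.

Unassisted classical communication with a link from Charlie to Bob remains open.
Our scheme relies on Charlie knowing which pure state of $R^kB^kC^k$ he is
measuring, and he does not know Bob's classical codeword. It would also be
interesting to find the regions when both links are present, and to decide
whether \eqref{eq:QC} is single-letter for generalized dephasing channels or
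cloning channels.

\end{document}
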